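# ASYMPTOTICS OF MONOTONE ALMOST ADDITIVE FUNCTIONALS OF LINEAR FIELDS WITH LONG-RANGE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – We study non-local functionals of a linear random field in $\mathbb Z^d$ whose coefficients are smooth and asymptotically homogeneous of degree $-d/2-H$, $0<H<d/2$, with a further condition if this degree is an integer. The field need not be causal, and its innovations may be discrete. For $H<1$ and innovations with $2+\delta$ moments, we extend the uniform reduction principle for empirical processes to every functional that is monotone, bounded per site and additive up to a surface term. With four moments, the Ho–Hsing expansion of order $k$ holds for all such functionals when $kH<\min(1,d/2)$. The condition $kH<1$, which adds nothing for $d\le2$, cannot be weakened. For $H<1$ we deduce functional limit theorems for Betti numbers of excursion sets at all levels and for eigenvalue counting functions of lattice Schrödinger operators at all energies, and we prove that the density of states is infinitely differentiable.

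MSC: 60F17; 60G60; 82B44

## 1. Introduction and main results

Let
$$X_t=\sum_{s\in\mathbb Z^d}b_{s-t}\zeta_s,\qquad t\in\mathbb Z^d,\tag{1.1}$$
be a linear random field, where the $\zeta_s$ are i.i.d. with mean 0 and variance 1, and $b_u$ is of order $|u|^{-\beta}$, $d/2<\beta<d$. Put $H=\beta-d/2$. The field is long-range dependent, and its sample mean $\overline X_N$ over $A_N=[1,N]^d\cap\mathbb Z^d$ is of order $N^{-H}$.

The *uniform reduction principle* asserts that the empirical distribution function of $\{X_t,\ t\in A_N\}$ equals $G(x)-G'(x)\overline X_N+o_P(N^{-H})$ uniformly in $x$, where $G(x)=\mathbb P(X_0\le x)$. Dehling and Taqqu [4] found it for Gaussian sequences, building on [6,19]. For causal linear sequences, Ho and Hsing [11] continued it to an expansion of higher order, which was refined by Wu [21]. Doukhan, Lang and Surgailis [7] removed causality and proved the first order principle for weighted empirical processes in any dimension.

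These results concern sums of functions of single observations. Many statistics of a spatial sample are not of this form. Examples are the number of components of an excursion set and the number of eigenvalues below $x$ of a Schrödinger operator with potential $X$. Limit theorems for such *non-local* functionals usually require showing that the effect of one site is nearly determined by its neighbourhood, as in Penrose [15] for independent variables. Under long-range dependence, the closest result is due to McAuley and Muirhead [14]. They treat the cluster count of the Gaussian free field at non-critical levels, using Wiener chaos and percolation estimates. We know of no such theorem for non-Gaussian fields (1.1).

We show that two deterministic properties of the functional are enough, for smooth coefficients and in a range of $H$ that we determine exactly. A *box* is a product $A$ of finite intervals of $\mathbb Z$, and $\partial A$ is the set of its sites with a neighbour outside $A$. Consider families $\Phi=\{\Phi_A\}$ of Borel functions $\Phi_A:\mathbb R^A\to\mathbb R$, indexed by boxes, such that:

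**(A1)** $\Phi_A$ is nonincreasing in each coordinate;

**(A2)** for some $K<\infty$, we have $|\Phi_{\{t\}}|\le K$ for all $t$, and for every partition of a box $A$ into boxes $Q_i$,
$$\Big|\Phi_A(z)-\sum_i\Phi_{Q_i}(z)\Big|\le K\sum_i|\partial Q_i|,\qquad z\in\mathbb R^A.$$

This is essentially the class for which Schumacher, Schwarzenberger and Veselić [17] proved a Glivenko–Cantelli theorem under finite-range dependence. We call $\Phi$ *admissible* if it is the difference of two such families, and *stationary* if both are invariant under translations of $\mathbb Z^d$. Write $X-x=\{X_t-x\}$ and
$$\widehat F_N(x)=N^{-d}\Phi_{A_N}(X-x),\qquad F_N(x)=\mathbb E\widehat F_N(x),\qquad x\in\mathbb R.\tag{1.2}$$
The weighted empirical process of [7] corresponds to the additive family $\Phi_A(z)=\sum_{t\in A}\gamma_{N,t}I(z_t\le\xi_{N,t})$.

Our only further assumption on the innovations is
$$\mathbb E|\zeta_0|^{2+\delta}<\infty\quad\text{for some }0<\delta\le2.\tag{1.3}$$
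We suppose that $b_u=g(u)$ for all but finitely many $u$, where $g\in C^\infty(\mathbb R^d\setminus\{0\})$ satisfies:

**(B1)** as $R\to\infty$, the functions $g_R(y):=R^\beta g(Ry)$ converge with all their derivatives, locally uniformly in $y\ne0$, to some $g_\infty\not\equiv0$;

**(B2)** if $P$ is a homogeneous polynomial and $P(\partial)g_\infty=0$ off the origin, then $P(\partial)g=0$ off the origin.

Both conditions hold for $b_u=B_0(u/|u|)|u|^{-\beta}$ with any smooth $B_0\not\equiv0$. If $P\ne0$ annihilates $g_\infty$ off the origin, then $P(i\xi)\hat g_\infty(\xi)$ is a polynomial. Thus (B2) is void unless $\hat g_\infty$ is a rational function, and in particular it is void for $\beta\notin\mathbb Z$.

Put $X_t^{[0]}=1$ and
$$X_t^{[j]}=\sum_{S\subset\mathbb Z^d,\ |S|=j}\ \prod_{s\in S}b_{s-t}\zeta_s,\qquad \overline X{}_N^{[j]}=N^{-d}\sum_{t\in A_N}X_t^{[j]}.$$
For $jH<d/2$ one has $\|\overline X{}_N^{[j]}\|_2\le CN^{-jH}$ and, jointly in these $j$,
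$$N^{jH}\overline X{}_N^{[j]}\Rightarrow Z_j:=\frac1{j!}\int\Big\{\int_{[0,1]^d}\prod_{i=1}^jg_\infty(y_i-v)\,dv\Big\}W(dy_1)\cdots W(dy_j),\tag{1.4}$$
where $W$ is Gaussian white noise. Indeed, off-diagonal polynomial forms converge to multiple Wiener–Itô integrals whenever their rescaled kernels converge in $L^2$ (see [18], [9, Section 14.3], [16]), and here the kernels converge by dominated convergence. Each $Z_j$ is a nonzero element of the $j$th Wiener chaos, and $Z_1$ is normal.

For a random function $U$ and $\mathcal X\subset\mathbb R$, write $\|U\|_{\mathcal X}=(\mathbb E\sup_{x\in\mathcal X}|U(x)|^2)^{1/2}$. We take the probability space complete, so that all suprema below are measurable.

THEOREM 1.1. – *Assume* (B1), (B2) *and* (1.3). *Let $k\ge1$ satisfy $kH<\min(1,d/2)$, and let*
$$0<\kappa<\kappa_k:=\min\{(k+1)H,\ H+\beta\delta/2,\ d/2,\ 1\}.$$
*For every admissible $\Phi$ there are non-random smooth functions $F_{N,t}$, $t\in A_N$, with average $F_N$ and with $\|F_{N,t}^{(j)}\|_\infty\le C$ for $j\le k$, such that*
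$$\Big\|\widehat F_N-N^{-d}\sum_{t\in A_N}\sum_{j=0}^k(-1)^jF_{N,t}^{(j)}X_t^{[j]}\Big\|_{\mathbb R}\le CN^{-\kappa}.\tag{1.5}$$
*The constant $C$ does not depend on $N$, and depends on $\Phi$ only through $K$. If $\Phi$ is stationary, one can take $F_{N,t}=F_N$.*

Let $C^\alpha$ denote the Hölder space of bounded functions of order $\alpha$ on $\mathbb R$.

THEOREM 1.2. – *Assume* (B1), (B2), *and let $\Phi$ be admissible and stationary. Then $F=\lim F_N$ exists and belongs to $C^\alpha$ for every $\alpha<1/H$. Under the conditions of Theorem* 1.1,
$$\Big\|\widehat F_N-\sum_{j=0}^k(-1)^jF^{(j)}\,\overline X{}_N^{[j]}\Big\|_{\mathbb R}\le CN^{-\kappa}.\tag{1.6}$$

We have $\kappa_k>kH$ as soon as $(k-1)H<\beta\delta/2$, which is always true if $k=1$ or $\delta=2$. Hence (1.4) and (1.6) give the following.

COROLLARY 1.3. – *Assume the conditions of Theorem* 1.1 *and $(k-1)H<\beta\delta/2$. For stationary admissible $\Phi$,*
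$$N^{kH}\Big(\widehat F_N-\sum_{j<k}(-1)^jF^{(j)}\,\overline X{}_N^{[j]}\Big)\Rightarrow(-1)^kF^{(k)}Z_k\quad\text{in }\ell^\infty(\mathbb R).$$
*In particular, $N^H(\widehat F_N-F)\Rightarrow-F'Z_1$ if $H<1$.*

At a fixed level, the order of the first nonzero derivative of $F$ thus plays the role of the Hermite rank. For $d\le2$ and $\delta=2$, the corollary covers the whole range $kH<d/2$ of the Dobrushin–Major–Taqqu theorem. In higher dimensions the extra condition $kH<1$ is necessary.

THEOREM 1.4. – *Assume* (B1), (B2).

(i) *If $1\le kH<d/2$, there is a stationary admissible $\Phi$ such that $\widehat F_N(0)=\sum_{j\le k}c_{N,j}\overline X{}_N^{[j]}+o_P(N^{-kH})$ fails for every choice of constants $c_{N,j}$.*

(ii) *There is a stationary admissible $\Phi$ for which $F\notin C^\alpha$ for any $\alpha>1/H$. In particular, $F$ need not be Lipschitz when $H>1$.*

The threshold comes from comparing the surface $L^{d-1}$ of a box with a bulk fluctuation $L^{d-kH}$. For $k=1$ this is the comparison made by Imry and Ma [13], which Aizenman and Wehr [2] used to prove the rounding of phase transitions. Compared with [7], we impose no condition on the characteristic function of $\zeta_0$. On the other hand, [7] allows piecewise continuous $B_0$ and all $H<d/2$.

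Applications are given in Section 2. In Section 3 we split $\Phi_{A_N}$ into its additivity defects at dyadic scales and derive the theorems. Each scale is controlled by the next lemma, whose proof occupies Sections 4–6. Put $\tau=\min(1,\beta\delta/2)$.

LEMMA 1.5. – *Assume* (B1), (B2), (1.3) *and $kH<d/2$. Fix $0<\kappa<\min\{(k+1)H,H+\tau,d/2\}$, $0<\varepsilon<1$ and $a>0$. Let $1\le L\le N$ be integers, and let $\mathcal P$ be a partition of $A_N$ into boxes with sides in $[L/2,L]$. For $Q\in\mathcal P$, let $D_Q:\mathbb R^Q\to[-1,1]$ be a difference of two nonincreasing Borel functions bounded by $L$. Let $w_t$, $t\in A_N$, be smooth functions with*
$$\sum_{t\in Q}w_t(x)=\mathbb ED_Q(X-x),\qquad\|w_t^{(j)}\|_\infty\le N^\varepsilon L^{jH-d}\quad(j\le k).$$
*Then for every set $\mathcal X$ of at most $N^a$ points,*
$$\Big\|\sum_{Q\in\mathcal P}D_Q(X-\cdot)-\sum_{t\in A_N}\sum_{j=0}^k(-1)^jw_t^{(j)}X_t^{[j]}\Big\|_{\mathcal X}\le CN^{c\varepsilon}(N/L)^{d-\kappa}.\tag{1.7}$$
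*Here $c=c(d,k)$, and $C$ is independent of $N,L,\mathcal P,D_Q,w_t$ and $\mathcal X$.*

The idea of the proof is the following. Innovations at distance more than $LN^\varepsilon$ from $Q$ act on $Q$, up to any prescribed power of $1/N$, through a random polynomial of bounded degree. Monotonicity lets us neglect the error. The coefficients of the polynomials attached to several distant boxes have a smooth joint density, even if $\zeta_0$ is discrete. This takes the place of the bivariate density estimate by which [7] overcame non-causality. It implies that the parts of the $D_Q$ that oscillate rapidly in these coefficients add up like independent variables. What remains is smooth and can be expanded by Taylor's formula.

## 2. Some applications

In this section (B1), (B2) and (1.3) are in force.

### 2.1. Eigenvalue counting functions

Let $T$ be a Hermitian matrix indexed by $\mathbb Z^d$, with bounded entries and finite range, and let $T_A$ be its restriction to $A$. Let $\Phi_A(z)$ be the number of nonpositive eigenvalues of $T_A+\operatorname{diag}(z)$. The min-max principle gives (A1). Condition (A2) holds because $T_A-\bigoplus_iT_{Q_i}$ has rank at most $C\sum_i|\partial Q_i|$.

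Now $\widehat F_N$ is the empirical distribution function of the eigenvalues of $T_{A_N}+\operatorname{diag}(X)$, and Theorem 1.1 applies to it. A diagonal $T$ gives back the shifts $\xi_{N,t}$ of [7]. If $T$ is translation invariant, for instance a multiple of the lattice Laplacian, then $F$ is the integrated density of states.

THEOREM 2.1. – *If $T$ is translation invariant and $H<1$, then $F\in C^\infty(\mathbb R)$ and $N^H(\widehat F_N-F)\Rightarrow-F'Z_1$ in $\ell^\infty(\mathbb R)$.*

There is no restriction on the energy or the strength of the disorder, Bernoulli innovations are allowed, and localization is not used. Chulaevsky [3] exploited the smoothing effect of remote sources, for summable coefficients and finite-volume densities of states. Smoothness at strong disorder, for a class of linearly correlated potentials, is proved in [5].

### 2.2. Excursion sets and free energies

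Suppose that $\Phi$ satisfies (A2), and that for some bounded nonincreasing function $\gamma$,
$$|\Phi_A(z)-\Phi_A(z')|\le|\gamma(z_t)-\gamma(z_t')|\quad\text{if }z,z'\text{ differ only at }t.\tag{2.1}$$
Then $\Phi$ is admissible, being the difference of $\Phi_A(z)+\sum_{t\in A}\gamma(z_t)$ and $\sum_{t\in A}\gamma(z_t)$.

This applies, with $\gamma(z)=CI(z\le0)$, to the number of connected components of $\{t\in A:z_t>0\}$, with or without those that meet $\partial A$. It also applies to each Betti number of the union of the closed unit cubes centred at these sites. Indeed, changing one site changes these numbers by a bounded amount, and (A2) follows by deleting the sites of $\bigcup_i\partial Q_i$. For $H<1$, the reduction principle therefore holds for these functionals uniformly over all levels, including percolation thresholds.

For example, the Gaussian free field on $\mathbb Z^3$ has the form (1.1), with $b_u$ the Fourier coefficients of $(1-\frac13\sum_i\cos\xi_i)^{-1/2}$. Multiply this function by an even smooth cutoff supported in $(-2\pi,2\pi)^3$ whose $2\pi\mathbb Z^3$-translates sum to 1, and let $g$ be the inverse Fourier transform of the product. Scaling and integration by parts give (B1) with $\hat g_\infty(\xi)=c/|\xi|$, so (B2) is void and $H=1/2$. By (1.6),
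$$N\operatorname{var}\widehat F_N(x)\to F'(x)^2\,\mathbb EZ_1^2\quad\text{for every }x.$$
This answers, for $d=3$, the question in [14, Questions 1.7] of whether the lower bound on the variance of the cluster count at the critical level is asymptotically tight. The limit law at that level is normal if $F'$ does not vanish there. We do not decide whether it vanishes.

Another example is the random field Ising model with coupling $\theta$:
$$\Phi_A(z)=\log\sum_{\sigma\in\{\pm1\}^A}\exp\Big(\theta\sum_{s\sim t}\sigma_s\sigma_t+\sum_tz_t\sigma_t\Big)-\sum_t\log(2\cosh z_t).$$
Here $|\partial\Phi_A/\partial z_t|\le\tanh(z_t+2d|\theta|)-\tanh(z_t-2d|\theta|)$, which is integrable, so (2.1) holds. At every positive temperature, the free energy is therefore locally $C^\alpha$ in the mean external field for all $\alpha<1/H$.

### 2.3. Rank statistics

Excursion sets are often compared at a given volume fraction instead of a given level [10]. Suppose $G'(x_0)>0$, and let $\hat x_N$ be the sample quantile of order $G(x_0)$. For the geometric functionals above, $\widehat F_N(\hat x_N)$ depends only on the ranks of the observations.

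If $2H<\min(1,d/2,\beta\delta)$, then for every stationary admissible $\Phi$,
$$N^{2H}\big(\widehat F_N(\hat x_N)-F(x_0)\big)\Rightarrow\Big(F''-\frac{F'G''}{G'}\Big)(x_0)\,\Big(Z_2-\frac{Z_1^2}2\Big).\tag{2.2}$$
To see this, put $V_N=\overline X{}_N^{[2]}-\overline X{}_N^2/2$. By (1.6) with $k=2$ and Taylor's formula,
$$\widehat F_N(x+\overline X_N)=F(x)+F''(x)V_N+o_P(N^{-2H})$$
uniformly in $x$. The same relation for the empirical distribution function gives
$$\hat x_N-\overline X_N=x_0-G''(x_0)V_N/G'(x_0)+o_P(N^{-2H}).$$
Substitution and (1.4) prove (2.2).

## 3. Proofs of the theorems

From now on $|\cdot|$ is the sup norm of a vector or the order of a multi-index, and $\langle u\rangle=1+|u|$. Constants may depend on the field and on fixed parameters, but not on $N,L,R$, the boxes or the functional. By (B1),
$$|\partial^\nu g_R(y)|\le C_\nu|y|^{-\beta-|\nu|}\quad(R\ge1,\ |y|\ge\tfrac12),\qquad|b_u|\le C\langle u\rangle^{-\beta}.\tag{3.1}$$
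We also use the convolution bound
$$\sum_{s\in\mathbb Z^d}\langle s\rangle^{-a}\langle s-u\rangle^{-a}\le C\langle u\rangle^{d-2a},\qquad d/2<a<d,\tag{3.2}$$
and the Landau–Kolmogorov inequality on $\mathbb R$,
$$\|u^{(j)}\|_\infty\le C\|u\|_\infty^{1-j/n}\|u^{(n)}\|_\infty^{j/n},\qquad 0\le j\le n.\tag{3.3}$$

Fix an integer $p\ge1$. For each $n\le p$, choose multi-indices $\nu$ of order $n$ such that the functions $\partial^\nu g_\infty$ form a basis of the span of all derivatives of $g_\infty$ of that order. Let $J\ni0$ be the set of all chosen indices. By (B2), the linear relations among derivatives of $g_\infty$ of a given order also hold for $g_R$. Taylor's formula therefore gives polynomials $\pi_\nu$, independent of $R$ and with $\pi_0=1$, such that
$$g_R(y-v)=\sum_{\nu\in J}\pi_\nu(v)\partial^\nu g_R(y)+O(|v|^{p+1}|y|^{-\beta}),\qquad|y|\ge1,\ |v|\le\tfrac12.\tag{3.4}$$

For a large integer $R$, divide $\mathbb Z^d$ into *cells* $\Gamma_i=(Ri+[0,R)^d)\cap\mathbb Z^d$, $i\in\mathbb Z^d$. Let $Q$ be a box with sides at most $L\le R/2$. Pick $c_Q\in Q$, and define $i_Q$ by $c_Q\in\Gamma_{i_Q}$. Call the cell $i$ *near* if $|i-i_Q|\le1$ and *far* otherwise, and let $\Lambda_Q$ be the union of the near cells. Then $|s-c_Q|<2R$ on $\Lambda_Q$ and $|s-c_Q|>R$ outside it.

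Take independent standard normal variables $\eta_{Q,\nu}$, independent of $\zeta$. Define $Y_Q\in\mathbb R^J$ and $X^Q\in\mathbb R^Q$ by
$$Y_{Q,\nu}=R^{-d/2}\sum_{s\notin\Lambda_Q}\partial^\nu g_R\Big(\frac{s-c_Q}R\Big)\zeta_s+R^{-p}\eta_{Q,\nu},$$
$$X_t^Q=\sum_{s\in\Lambda_Q}b_{s-t}\zeta_s+R^{-H}\sum_{\nu\in J}\pi_\nu\Big(\frac{t-c_Q}R\Big)Y_{Q,\nu}.$$
By (3.4), $\|X_t-X_t^Q\|_2\le C(L/R)^p$ for $t\in Q$. Hence
$$\Big\|\max_{t\in Q}|X_t-X_t^Q|\Big\|_2\le C\varrho,\qquad\varrho:=L^{d/2}(L/R)^p.\tag{3.5}$$

The next lemma is proved in Section 6.

LEMMA 3.1. – *For each $r\ge1$ there is $M=M(p,r)$ with the following property. Let $R\ge M$, and suppose that $i_{Q_1},\dots,i_{Q_r}$ are at mutual distances at least $M$. Then, given $\{\zeta_s:s\in\bigcup_l\Lambda_{Q_l}\}$, the vector $(Y_{Q_1},\dots,Y_{Q_r})$ has a smooth density $f$ with $\|\partial^\nu f\|_{L^1}\le C(p,r,\nu)$ for every $\nu$.*

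For a bounded Borel function $\varphi$ on $\mathbb R^Q$, write $\varphi(X^Q-x)=\psi_x(\zeta_{\Lambda_Q},Y_Q)$ and $m_R(x)=\mathbb E\varphi(X^Q-x)$. Subtracting $x$ from $X^Q$ amounts to subtracting $xR^H$ from $Y_{Q,0}$. Let $f$ be the density of $Y_Q$, and let $\partial_0$ be the derivative in that coordinate. Lemma 3.1 with $r=1$ gives
$$m_R^{(j)}(x)=R^{jH}\,\mathbb E\int\psi_x(\zeta_{\Lambda_Q},y)\,\partial_0^jf(y)\,dy,\qquad\|m_R^{(j)}\|_\infty\le C_jR^{jH}\|\varphi\|_\infty.\tag{3.6}$$

LEMMA 3.2. – *Let $\varphi:\mathbb R^Q\to[-1,1]$ be Borel and nonincreasing, and put $m(x)=\mathbb E\varphi(X-x)$. Then $m$ is smooth and*
$$\|m^{(n)}\|_\infty\le C_nL^{nH+1},\qquad n\ge0.\tag{3.7}$$
*Moreover, given $\varepsilon,a>0$ and $n$, for every sufficiently large $p$ there is $R_0$ such that, for $R\ge\max(R_0,L^{1+\varepsilon})$,*
$$\sup_x\mathbb E|\varphi(X-x)-\varphi(X^Q-x)|+\max_{j\le n}\|m^{(j)}-m_R^{(j)}\|_\infty\le CR^{-a}.\tag{3.8}$$

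*Proof.* – By (3.5), $|X-X^Q|\le\sqrt\varrho$ on $Q$ outside an event of probability at most $C\varrho$. When this holds, both $\varphi(X-x)$ and $\varphi(X^Q-x)$ lie between the two numbers $\varphi(X^Q-x\pm\sqrt\varrho)$. By (3.6), the first term of (3.8) is therefore at most $C\varrho+CR^H\sqrt\varrho$. Since $\varrho\le R^{d/2-p\varepsilon/(1+\varepsilon)}$, this is $O(R^{-a'})$ for any prescribed $a'$ once $p$ is large.

In particular, $u=m_{2R}-m_R$ satisfies $\|u\|_\infty\le CR^{-a'}$, while $\|u^{(2j)}\|_\infty\le CR^{2jH}$. By (3.3), $\|u^{(j)}\|_\infty\le CR^{jH-a'/2}$. Take $a'=2a+2nH$ and sum over $R,2R,4R,\dots$. This shows that $m\in C^n$ and proves (3.8). For (3.7) with $n\ge1$, take $\varepsilon=1/(nH)$ and the least permitted $R$, and use (3.6). □

In proving Theorems 1.1 and 1.2 we may assume, by linearity, that $\Phi$ satisfies (A1) and (A2) with $K=1$. Then $|\Phi_Q|\le2|Q|$. Put $F_Q(x)=|Q|^{-1}\mathbb E\Phi_Q(X-x)$.

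Let $u$ be a linear combination of functions $F_Q$, where the boxes have sides at most $L$ and the coefficients have total modulus at most 2. By (3.7), and (3.3) with $n$ large,
$$\|u\|_\infty\le C/L\quad\Longrightarrow\quad\|u^{(j)}\|_\infty\le C_{j,\varepsilon}L^{jH-1+\varepsilon}\quad\text{for all }j\ge0,\ \varepsilon>0.\tag{3.9}$$
If $\Phi$ is stationary, apply (A2) to a box that can be tiled both by translates of $Q$ and by translates of $Q'$. This gives
$$\|F_Q-F_{Q'}\|_\infty\le|\partial Q|/|Q|+|\partial Q'|/|Q'|.\tag{3.10}$$

*Proof of Theorem* 1.1. – Let $N\ge2$ and $\mathcal P_0=\{A_N\}$. Obtain $\mathcal P_{n+1}$ from $\mathcal P_n$ by halving each side of each box as evenly as possible and discarding empty boxes. The boxes of $\mathcal P_n$ have sides in $[L_n/2,L_n]$, where $L_n=\lceil N2^{-n}\rceil$. For $n=n_*:=\lceil\log_2N\rceil$ they are single sites.

For $Q\in\mathcal P_n$ put $D_{n,Q}=\Phi_Q-\sum_{Q'}\Phi_{Q'}$, where the sum runs over the boxes of $\mathcal P_{n+1}$ in $Q$ and is empty if $n=n_*$. Then
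$$\Phi_{A_N}=\sum_{n=0}^{n_*}\sum_{Q\in\mathcal P_n}D_{n,Q},\qquad|D_{n,Q}|\le CL_n^{d-1}.$$

For $t\in Q\in\mathcal P_n$ let $w_{n,t}=|Q|^{-1}\mathbb ED_{n,Q}(X-\cdot)$. In the stationary case, for $n<n_*$, take instead $w_{n,t}=F_Q-F_{Q'}$, where $t\in Q'\in\mathcal P_{n+1}$. In both cases $\sum_{t\in Q}w_{n,t}=\mathbb ED_{n,Q}(X-\cdot)$, and (3.9), (3.10) give
$$\|w_{n,t}^{(j)}\|_\infty\le CL_n^{jH-1+\varepsilon}.$$
Set $F_{N,t}=\sum_nw_{n,t}$. These functions have average $F_N$, and their derivatives of order at most $k$ are uniformly bounded because $kH<1$. In the stationary case the sum telescopes to $F_N$.

Let $\mathcal S_N$ be the random function in (1.5). Apply Lemma 1.5 to $D_{n,Q}$ and $w_{n,t}$, both divided by $CL_n^{d-1}$. Since $\kappa<1$, for $|\mathcal X|\le N^a$ we obtain
$$\|\mathcal S_N\|_{\mathcal X}\le CN^{c\varepsilon-\kappa}\sum_nL_n^{\kappa-1}\le CN^{c\varepsilon-\kappa}.\tag{3.11}$$
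As $\varepsilon>0$ and $\kappa<\kappa_k$ are arbitrary, the factor $N^{c\varepsilon}$ can be dropped.

It remains to pass from finite sets to $\mathbb R$. By (3.7), the derivatives of order at most $k+1$ of all $F_Q$, $Q\in\bigcup_n\mathcal P_n$, are bounded by $B=CN^{(k+1)H+1}\ge1$. Put $h=1/(BN^2)$. The sum of these $F_Q$ is continuous and nondecreasing, with total increase at most $CN^{d+1}$. Hence any interval $[-y,y]$ can be cut into pieces on which every $F_Q$ increases by at most $h^{k+1}$, using a set $\mathcal X$ of at most $N^a$ endpoints, with $a$ independent of $y$ and $N$.

On a piece of length at most $h$, each $F_Q^{(j)}$, $j\le k$, oscillates by at most $Bh$. On a longer piece it oscillates by at most $CBh$. This follows from the inequality
$$|u^{(j)}|\le C\big(h^{-j}\operatorname{osc}u+h^{k+1-j}\|u^{(k+1)}\|_\infty\big),\qquad1\le j\le k,$$
which holds on intervals of length $h$ by Taylor's formula. So every $F_{N,t}^{(j)}$ oscillates by at most $C/N$ on each piece. As $\widehat F_N$ is monotone,
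$$\sup_{[-y,y]}|\mathcal S_N|\le\max_{\mathcal X}|\mathcal S_N|+CN^{-1-d}\sum_{t\in A_N}\sum_{j\le k}|X_t^{[j]}|.$$
Now use (3.11) and $\|X_t^{[j]}\|_2\le C$, and let $y\to\infty$. □

*Proof of Theorem* 1.2. – By (3.10), $F_N$ converges uniformly. By (3.9) and interpolation between integer orders, $\|F_{2N}-F_N\|_{C^\alpha}\le CN^{\alpha H-1+\varepsilon}$. Summing over $N,2N,4N,\dots$ gives $F\in C^\alpha$ for $\alpha H<1$, and $\|F^{(j)}-F_N^{(j)}\|_\infty\le CN^{jH-1+\varepsilon}$ for $jH<1$. Since $\|\overline X{}_N^{[j]}\|_2\le CN^{-jH}$, replacing $F_N$ by $F$ in (1.5) costs $O(N^{-1+\varepsilon})$. □

*Proof of Theorem* 1.4. – (i) The family $\Phi_A(z)=|\partial A|\,I(\sum_{t\in A}z_t\le0)$ satisfies (A1) and (A2) with $K=1$. As $N^{kH-d}|\partial A_N|\ge1$, the expansion would give constants $c'_{N,j}$ with
$$I(\overline X_N\le0)-\sum_{j\le k}c'_{N,j}N^{jH}\overline X{}_N^{[j]}=o_P(1).$$
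Normalize the vector of all $k+2$ coefficients and pass to a convergent subsequence. By (1.4), we obtain a nontrivial linear relation between $I(Z_1\le0),1,Z_1,\dots,Z_k$. This is impossible, because the $Z_j$ are nonzero elements of distinct chaoses and the indicator has components in infinitely many.

(ii) For integers $2\le\ell_1<\ell_2<\cdots$ put
$$\Phi_A(z)=\sum_{n\ge1}\frac1{2^n\ell_n}\,\#\Big\{\text{cubes }Q\subset A\text{ of side }\ell_n:\ \sum_{t\in Q}z_t\le0\Big\}.$$
At most $d\ell|\partial Q_i|$ cubes of side $\ell$ have their lowest corner in a box $Q_i$ without being contained in it. Thus (A1) and (A2) hold, and
$$F=\sum_n2^{-n}\ell_n^{-1}G_n,\qquad G_n(x)=\mathbb P(\overline X_{\ell_n}\le x).$$
By Lemma 3.2, each $G_n$ has bounded derivatives of all orders. We can therefore choose $\ell_n\ge\ell_{n-1}^2$ inductively so that
$$\log\ell_n\ge2^n+\sum_{m<n}\max_{r\le n}\|G_m^{(r)}\|_\infty.$$

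Let $r>\alpha>1/H$ with $r$ an integer, and let $\nabla_n^r$ be the $r$th difference with step $\ell_n^{-H}$. By (1.4), $\|\nabla_n^rG_n\|_\infty$ has a positive limit. Separating the $n$th term of $F$ from the earlier and later ones, we get
$$\|\nabla_n^rF\|_\infty\ge c2^{-n}\ell_n^{-1}-\ell_n^{-rH}\log\ell_n-2^r\ell_n^{-2}=\ell_n^{-1+o(1)}.$$
If $F$ were in $C^\alpha$, the left side would be $O(\ell_n^{-\alpha H})$, a contradiction. □

*Proof of Theorem* 2.1. – The convergence follows from Corollary 1.3. For smoothness, it suffices to show that $\int e^{i\xi x}dF(x)$ decays faster than every power of $|\xi|$. This integral is the limit of the average, over $t\in A_N$, of the expected $(t,t)$ entry of $\exp\{i\xi(T_{A_N}+\operatorname{diag}X)\}$.

Expand this entry in the Dyson series in powers of $T$. The $n$th term is bounded by $(|\xi|\|T\|)^n/n!$ and involves only sites within distance $Cn$ of $t$. Let $Q$ be a cube centred at 0 with side $L\sim C_0|\xi|$, where $C_0$ is large. Then, by stationarity,
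$$\int e^{i\xi x}dF(x)=\mathbb E\varphi(X)+O(e^{-|\xi|}),\qquad\varphi(z):=\big(e^{i\xi(T_Q+\operatorname{diag}z)}\big)_{00}.$$
We have $|\varphi|\le1$, $|\varphi(z)-\varphi(z')|\le|\xi||z-z'|$ and $\varphi(z-x)=e^{-i\xi x}\varphi(z)$. The last identity and (3.6) give $|\xi|^j|\mathbb E\varphi(X^Q)|\le CR^{jH}$. With (3.5),
$$|\mathbb E\varphi(X)|\le C|\xi|L^{d/2}(L/R)^p+C(R^H/|\xi|)^j.$$
Take $R=\lceil L^{1+\varepsilon}\rceil$ with $(1+\varepsilon)H<1$. Since $p$ and $j$ are arbitrary, the claim follows. □

## 4. Proof of Lemma 1.5

We may assume that $N$ is large. Put $\lambda=\lceil N^\varepsilon\rceil$ and $R=\lambda L$, so that $R\ge\max(N^\varepsilon,L^{1+\varepsilon})$. Write $U\lesssim V$ for $U\le C\lambda^cV$ with $c=c(d,k)$. Each cell contains at most $C\lambda^d$ of the points $c_Q$, $Q\in\mathcal P$.

**Step 1. Replacing $X$ by $X^Q$.** Put $m_Q=\mathbb ED_Q(X-\cdot)$ and $\tilde m_Q=\mathbb ED_Q(X^Q-\cdot)$. Apply (3.8) to the two monotone parts of $D_Q/L$, and bound the maximum over $\mathcal X$ by a sum. For a large enough $p$, fixed from now on,
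$$\|D_Q(X-\cdot)-D_Q(X^Q-\cdot)\|_{\mathcal X}+\max_{j\le k}\|m_Q^{(j)}-\tilde m_Q^{(j)}\|_\infty\le CN^{-d}.\tag{4.1}$$
At a total cost $O(1)$, we may thus replace each $D_Q(X-x)$ in (1.7) by $D_Q(X^Q-x)=\psi_{Q,x}(\zeta_{\Lambda_Q},Y_Q)$.

Let $\chi$ be a real even Schwartz function on $\mathbb R^J$ whose Fourier transform equals 1 near 0. Put $\chi_\lambda(y)=\lambda^{|J|}\chi(\lambda y)$. All moments of $\chi$ of positive order vanish, so Taylor's formula gives
$$\|f-f*\chi_\lambda\|_{L^1}\le C_n\lambda^{-n}\max_{|\nu|=n}\|\partial^\nu f\|_{L^1},\qquad n\ge1.\tag{4.2}$$
The same bound holds when $f$ has further variables. Convolving in $y$, define
$$\bar\psi_{Q,x}=\psi_{Q,x}*\chi_\lambda,\qquad\Psi_Q(x)=\bar\psi_{Q,x}(\zeta_{\Lambda_Q},Y_Q),\qquad W_Q(x)=D_Q(X^Q-x)-\Psi_Q(x).$$
Then $|W_Q|\le C$, and all $y$-derivatives of $\bar\psi_{Q,x}$ of order at most $k+1$ are $\lesssim1$ in modulus.

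**Step 2. The oscillating parts.** Fix an even integer $r\ge a/\varepsilon$, and let $M=\max_{r'\le r}M(p,r')$. Split $\mathcal P$ into at most $C\lambda^d$ classes, in each of which the indices $i_Q$ are at mutual distances at least $M$. For one class, expand $\mathbb E(\sum_QW_Q(x))^r$. The terms in which no box occurs exactly once contribute at most $C|\mathcal P|^{r/2}$.

Consider a term with distinct boxes $Q_1,\dots,Q_{r'}$, where $Q_1$ occurs once. Condition on the innovations in $\bigcup_l\Lambda_{Q_l}$, and let $f$ be the density in Lemma 3.1. For some bounded function $h$, the conditional expectation of the term is
$$\int(\psi_{Q_1,x}-\bar\psi_{Q_1,x})(y_1)\,h(y_2,\dots,y_{r'})f(y)\,dy=\int\psi_{Q_1,x}(y_1)\,h\,(f-f*_1\chi_\lambda)\,dy,$$
where $*_1$ is convolution in $y_1$. By (4.2) with $n\ge dr/\varepsilon$, this is $O(N^{-dr})$. All such terms together contribute $O(1)$.

Summing the $r$th moments over $\mathcal X$, and then adding the classes, we find
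$$\Big\|\sum_{Q\in\mathcal P}W_Q\Big\|_{\mathcal X}\le C\lambda^dN^{a/r}|\mathcal P|^{1/2}\lesssim(N/L)^{d/2}\le(N/L)^{d-\kappa}.\tag{4.3}$$

**Step 3. The smooth parts.** Put $\mu_{Q,j}(x)=\mathbb E\,\partial_0^j\bar\psi_{Q,x}(\zeta_{\Lambda_Q},Y_Q)$. With $f$ the density of $Y_Q$, integration by parts gives
$$\mu_{Q,j}(x)=(-1)^j\,\mathbb E\int\psi_{Q,x}\,\big((\partial_0^jf)*\chi_\lambda\big)\,dy.$$
By (4.2), (3.6) and (4.1), $R^{jH}\mu_{Q,j}=(-1)^jm_Q^{(j)}+O(N^{-d})$ uniformly in $x$, for $j\le k$. Add an equal share of this error to each $(-1)^jw_t^{(j)}$, $t\in Q$. The resulting functions $v_{t,j}$ satisfy
$$\sum_{t\in Q}v_{t,j}=R^{jH}\mu_{Q,j},\qquad\|v_{t,j}\|_\infty\lesssim L^{jH-d}.\tag{4.4}$$
Replacing $(-1)^jw_t^{(j)}$ by $v_{t,j}$ in (1.7) costs $O(1)$. Set
$$P_{Q,j}=\sum_{t\in Q}v_{t,j}X_t^{[j]},\qquad U_Q=\Psi_Q-\sum_{j=0}^kP_{Q,j}.$$
Then $\mathbb EU_Q=0$, and it remains to prove
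$$\Big\|\sum_{Q\in\mathcal P}U_Q\Big\|_{\mathcal X}\lesssim(N/L)^{d-\kappa}.\tag{4.5}$$

Given countably many independent variables $\omega_i$, let $\mathbb E_i$ denote integration over $\omega_i$. For a finite set $I$ put
$$\Delta_I=\prod_{i\in I}(1-\mathbb E_i),\qquad\Pi_IU=\mathbb E[\Delta_IU\mid\omega_i,\ i\in I].$$
The $\Pi_IU$ are the terms of the Hoeffding decomposition of $U$. We need a maximal form of the iterated Efron–Stein inequality (see Houdré [12] for the scalar case).

LEMMA 4.1. – *If $U$ is a square integrable function of the $\omega_i$ with values in $\mathbb R^{\mathcal X}$, then*
$$\|U\|_{\mathcal X}^2\le\big(C\log(2|\mathcal X|)\big)^{k+1}\Big(\sum_{|I|\le k}\|\Pi_IU\|_{\mathcal X}^2+\sum_{|I|=k+1}\|\Delta_IU\|_{\mathcal X}^2\Big).$$

We apply it with $\omega_i$ consisting of the $\zeta_s$, $s\in\Gamma_i$, and the $\eta_{Q,\nu}$ with $i_Q=i$. Put
$$\rho_i^Q=\langle i-i_Q\rangle^{-\beta},\qquad\sigma_i^Q=\langle i-i_Q\rangle^{-\tau},\qquad\rho_I^Q=\prod_{i\in I}\rho_i^Q,\qquad\sigma_I^Q=\sum_{i\in I}\sigma_i^Q.$$

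LEMMA 4.2. – *We have $\|\Delta_IU_Q\|_{\mathcal X}\lesssim\rho_I^Q$ for $|I|=k+1$, and $\|\Pi_IU_Q\|_{\mathcal X}\lesssim\rho_I^Q\sigma_I^Q$ for $1\le|I|\le k$.*

Combine the two lemmas, use Cauchy–Schwarz on the at most $k$ terms of $\sigma_I^Q$, and expand the squares. Since $\sum_i\rho_i^Q\rho_i^{Q'}\le C$, this gives
$$\Big\|\sum_QU_Q\Big\|_{\mathcal X}^2\lesssim\sum_{Q,Q'}\Big\{\sum_i\rho_i^Q\sigma_i^Q\rho_i^{Q'}\sigma_i^{Q'}+\Big(\sum_i\rho_i^Q\rho_i^{Q'}\Big)^{k+1}\Big\}.$$
As $\kappa<H+\tau$, we have $\rho_i^Q\sigma_i^Q\le\langle i-i_Q\rangle^{-d/2-\kappa}$. By (3.2) and $\kappa<\min\{d/2,(k+1)H\}$, the expression in braces is at most $C\langle i_Q-i_{Q'}\rangle^{-2\kappa}$. The indices $i_Q$ lie in $[0,N/L]^d$, each value being taken at most $C\lambda^d$ times. So the double sum is $\lesssim(N/L)^{2d-2\kappa}$. This proves (4.5) and Lemma 1.5. □

## 5. Proofs of Lemmas 4.1 and 4.2

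*Proof of Lemma* 4.1. – For $q\ge2$, the function $V=\|\cdot\|_{\ell^q}^2$ satisfies
$$V(x+y)\le V(x)+\nabla V(x)\cdot y+(q-1)V(y);$$
see [8]. Take $q=2+\log|\mathcal X|$, for which the $\ell^q$ and sup norms differ by a factor at most $e$. Then any martingale with initial value $d_0$ and differences $d_1,d_2,\dots$ satisfies Nemirovski's inequality
$$\Big\|\sum_{n\ge0}d_n\Big\|_{\mathcal X}^2\le B\sum_{n\ge0}\|d_n\|_{\mathcal X}^2,\qquad B=C\log(2|\mathcal X|).\tag{5.1}$$

Number the variables by $1,2,\dots$. For a finite set $I$ let $n=\max I$, with $n=0$ for $I=\emptyset$, and put $U_I=(\prod_{i<n,\,i\notin I}\mathbb E_i)\Delta_IU$. The sequence $\mathbb E_{n+1}\cdots\mathbb E_mU_I$, $m\ge n$, is a reverse martingale. Its differences are $U_{I\cup\{m\}}$, $m>n$, and its $L^2$ limit is $\Pi_IU$. By (5.1),
$$\|U_I\|_{\mathcal X}^2\le B\Big(\|\Pi_IU\|_{\mathcal X}^2+\sum_{m>n}\|U_{I\cup\{m\}}\|_{\mathcal X}^2\Big).$$
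Iterate $k+1$ times, starting from $U_\emptyset=U$. Finally, $\|U_I\|_{\mathcal X}\le\|\Delta_IU\|_{\mathcal X}$ by Jensen's inequality. □

*Proof of Lemma* 4.2. – We drop $Q$ and $x$ from the notation. For a far cell $i$, let $V_i\in\mathbb R^J$ be the contribution of $\Gamma_i$ to $Y$. For $t\in Q$ put $V_i^t=R^H\sum_{s\in\Gamma_i}b_{s-t}\zeta_s$. By (3.1) and the Marcinkiewicz–Zygmund inequality,
$$\|V_i\|_{2+\delta}\le C\rho_i,\qquad\|V_i^t-V_{i,0}\|_2+\sum_{\nu\ne0}\|V_{i,\nu}\|_2\le C\rho_i\langle i-i_Q\rangle^{-1}\le C\rho_i\sigma_i.\tag{5.2}$$
Note also that $\rho_i\le\rho_i^{\delta/2}\le\sigma_i$.

*The term $\Psi$.* Let $I$ consist of $l\le k+1$ far cells. For $i\in I$, let $V_i'$ be an independent copy of $V_i$, and let $\mathbb E'$ integrate over the copies. Then
$$\Delta_I\Psi=\mathbb E'\int_{[0,1]^I}\mathrm D^l\bar\psi\Big(\zeta_\Lambda,\,Y-\sum_{i\in I}\theta_i(V_i-V_i')\Big)\big[V_i-V_i',\ i\in I\big]\,d\theta,\tag{5.3}$$
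where $\mathrm D^l$ is the $l$th differential in $y$. By independence and (5.2), $\|\Delta_I\Psi\|_{\mathcal X}\lesssim\rho_I$. This bound extends to all $I$ with $|I|\le k+1$, because $1-\mathbb E_i$ has norm at most 2 and $\rho_i\ge2^{-\beta}$ for near cells. The $P_j$ have degree at most $k$, so $\Delta_IP_j=0$ for $|I|=k+1$. This proves the first assertion.

Now let $I$ consist of $l\le k$ far cells, and put $Y^-=Y-\sum_{i\in I}V_i$. Replacing the second argument of $\mathrm D^l\bar\psi$ in (5.3) by $Y^-$ changes the integrand by
$$\lesssim\min\Big\{1,\sum_{i\in I}(|V_i|+|V_i'|)\Big\}\prod_{i\in I}|V_i-V_i'|.$$
By $\min(1,u)\le u^{\delta/2}$ and (5.2), the $L^2$ norm of this expression is at most $C\rho_I\sigma_I$.

The pair $(\zeta_\Lambda,Y^-)$ is independent of $\omega_i,V_i'$, $i\in I$. After the replacement, conditioning on $\omega_i$, $i\in I$, therefore leaves
$$\big(\mathbb E\,\mathrm D^l\bar\psi(\zeta_\Lambda,Y^-)\big)[V_i,\ i\in I].$$
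We next replace $Y^-$ by $Y$ under the expectation and discard the components $\nu\ne0$ of the $V_i$. By (5.2), each operation costs $\lesssim\rho_I\sigma_I$. Hence
$$\Big\|\Pi_I\Psi-\mu_l\prod_{i\in I}V_{i,0}\Big\|_{\mathcal X}\lesssim\rho_I\sigma_I.\tag{5.4}$$

*The terms $P_j$.* Let $I$ be any nonempty finite set of cells. Then $\Pi_IP_j$ consists of the monomials $\prod_{s\in S}\zeta_s$ of $P_j$ for which $S$ meets exactly the cells in $I$. Apply Lemma 4.1 with the single innovations as variables. By (4.4),
$$\|\Pi_IP_j\|_{\mathcal X}^2\lesssim\sum_S\Big(L^{-d}\sum_{t\in Q}\prod_{s\in S}L^H|b_{s-t}|\Big)^2,$$
where the sum runs over these sets $S$.

If $s$ lies in a far cell $i$, then $L^H|b_{s-t}|\le CR^{-d/2}\rho_i$ for all $t\in Q$. Summation over such an $s$ thus gives a factor $C\rho_i^2$. By (3.2) and $2kH<d$, summation over the $n\le k$ points of $S$ in near cells gives at most
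$$CL^{2nH-2d}\sum_{t,t'\in Q}\langle t-t'\rangle^{-2nH}\le C.$$
In particular $\|\Pi_IP_j\|_{\mathcal X}\lesssim\rho_I$. If $I$ contains a near cell, then $\sigma_I\ge1/2$, and the second assertion follows from this bound and the bound for $\Delta_I\Psi$.

Suppose finally that $I$ consists of $l$ far cells. For $j<l$ we have $\Pi_IP_j=0$. For $j>l$, some cell contains two points of $S$, so the preceding estimate improves to $\|\Pi_IP_j\|_{\mathcal X}\lesssim\rho_I\sigma_I$. For $j=l$,
$$\Pi_IP_l=R^{-lH}\sum_{t\in Q}v_{t,l}\prod_{i\in I}V_i^t.$$
By (4.4) and (5.2), this differs from $\mu_l\prod_{i\in I}V_{i,0}$ by a term of norm $\lesssim\rho_I\sigma_I$. Together with (5.4), this proves the second assertion. □

## 6. Proof of Lemma 3.1

That many small independent terms produce a smooth law goes back to Wintner [20]. To obtain bounds uniform in the positions of the boxes, we use only the innovations in one shell around one box. Large frequencies are handled by differencing, in the manner of Weyl and van der Corput.

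Write $c_l=c_{Q_l}$ and $\Lambda=\bigcup_l\Lambda_{Q_l}$. The conditional law in question is a translate of the law of the vector $Y^\circ$ obtained by deleting all terms with $s\in\Lambda$. By (3.1), $\mathbb E|Y^\circ|^2\le C$.

Let $u=(u_1,\dots,u_r)\in(\mathbb R^J)^r$ be nonzero, and suppose without loss of generality that $|u_1|=|u|$. Put $q(v)=(1-|\mathbb Ee^{iv\zeta_0}|^2)^{1/2}$. Then
$$|\mathbb Ee^{iu\cdot Y^\circ}|\le\exp\Big(-\frac12R^{-2p}|u|^2-\frac12\sum_{s\notin\Lambda}q(\theta_s)^2\Big),\tag{6.1}$$
where
$$\theta_s=|u|R^{-d/2}\,\Theta\Big(\frac{s-c_1}R\Big),\qquad\Theta(y)=\sum_{l=1}^r\sum_{\nu\in J}\frac{u_{l,\nu}}{|u|}\,\partial^\nu g_R\Big(y+\frac{c_1-c_l}R\Big).$$
Since $q(v)=2^{-1/2}\|1-e^{iv(\zeta_0-\zeta_0')}\|_2$ for an independent copy $\zeta_0'$, the function $q$ is even and subadditive. As $\zeta_0$ has variance 1, there is $v_0>0$ with $q(v)\ge|v|/2$ for $|v|\le v_0$.

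**A nonvanishing derivative.** Put $n=2p$ and $\Omega=\{3\le|y|\le6\}$. For a unit vector $w\in\mathbb R^J$ let $\Theta_w=\sum_\nu w_\nu\partial^\nu g_\infty$. We claim that the pure derivatives $\partial_j^n\Theta_w$, $j=1,\dots,d$, do not all vanish identically on $\{4<|y|<5\}$.

If they did, $\Theta_w$ would be locally a polynomial there. But $g_\infty$ is homogeneous of degree $-\beta$, so along each ray
$$\Theta_w(ty)=\sum_{m\le p}t^{-\beta-m}\sum_{\nu\in J,\ |\nu|=m}w_\nu\partial^\nu g_\infty(y).$$
This is a polynomial in $t$ on an interval only if every inner sum vanishes. By the choice of $J$ we would get $w=0$, which proves the claim.

By compactness there is therefore $c_0>0$ such that, for every unit $w$, we have $|\partial_j^n\Theta_w|\ge2c_0$ on some cube $B\subset\Omega$ of side $c_0$, for some $j$. Take $w=u_1/|u|$. If $M$ is large, then $c_1+R\Omega$ does not meet $\Lambda$, and $|\partial_j^n(\Theta-\Theta_w)|\le c_0$ on $\Omega$. For the latter we use (B1) for the term $l=1$ and (3.1) for the others. Consequently
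$$c_0\le|\partial_j^n\Theta|\le C_0\quad\text{on }B.\tag{6.2}$$

**Decay of the characteristic function.** Let $h$ be an integer in $[1,c_0R/(2n)]$, and put $a_h=|u|R^{-d/2}(h/R)^n$. For at least $cR^d$ sites $s$, all the points $s+mh\mathbf e_j$, $0\le m\le n$, lie in $c_1+RB$. For these $s$, (6.2) and the mean value theorem show that the difference
$$\sum_{m=0}^n(-1)^m\binom nm\theta_{s+mh\mathbf e_j}$$
has modulus between $c_0a_h$ and $C_0a_h$. If $C_0a_h\le v_0$, subadditivity of $q$ gives
$$\frac{c_0a_h}2\le\sum_{m=0}^n\binom nmq(\theta_{s+mh\mathbf e_j}).$$
Squaring and summing over these $s$, we obtain
$$\sum_{s\notin\Lambda}q(\theta_s)^2\ge cR^da_h^2.\tag{6.3}$$

Suppose $|u|\le R^n$. Then $C_0a_1\le C_0R^{-d/2}\le v_0$ for large $M$. Take the largest $h$ in the above range with $C_0a_h\le v_0$. Either $h$ is the last integer of the range, or $a_h\ge2^{-n}v_0/C_0$. In both cases $a_h\ge c\min(|u|R^{-d/2},1)$. The sum in (6.3) is then at least
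$$c\min(|u|^2,R^d)\ge c\min(|u|^2,|u|^{d/n}).$$
If $|u|>R^n=R^{2p}$, the Gaussian factor in (6.1) is at most $e^{-|u|/2}$. Thus, with $\gamma=\min(1,d/n)$,
$$|\mathbb Ee^{iu\cdot Y^\circ}|\le Ce^{-c|u|^\gamma}\quad\text{for all }u.$$
So $Y^\circ$ has a smooth density $f$, and each derivative of $f$ is bounded uniformly in $R$ and in the boxes.

**Integrability of the derivatives.** Let $B_z=z+[0,1)^{r|J|}$ for $z\in\mathbb Z^{r|J|}$, and put $p_z=\mathbb P(Y^\circ\in B_z)$. For $m>|\nu|\ge1$ and $\vartheta=|\nu|/m$, the interpolation inequality for intermediate derivatives [1, Chapter 5] gives
$$\|\partial^\nu f\|_{L^1(B_z)}\le C\|f\|_{L^1(B_z)}^{1-\vartheta}\|f\|_{W^{m,1}(B_z)}^{\vartheta}\le Cp_z^{1-\vartheta}.$$
By Hölder's inequality,
$$\sum_zp_z^{1-\vartheta}\le\Big(\sum_zp_z\langle z\rangle^2\Big)^{1-\vartheta}\Big(\sum_z\langle z\rangle^{-2(1-\vartheta)/\vartheta}\Big)^{\vartheta}.$$
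The first factor is bounded because $\mathbb E|Y^\circ|^2\le C$, and the second is finite for $m$ large. Hence $\|\partial^\nu f\|_{L^1}\le C$. □
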